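# Statistical and Computational Limits of Change Point Localization in Dynamic Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a change point can be dated in dynamic multilayer random dot product graphs, with and without a computational constraint. For all network sizes, ranks and target accuracies, we find the smallest sufficient signal-to-noise ratio. The answer is sharp up to absolute constants when the spacing of the change points is proportional to the time horizon. We then find the corresponding ratio for polynomial-time methods. A spectral algorithm attains it and, under the tensor PCA conjecture, it cannot be lowered by any power of the number of nodes. The two ratios differ even where detection has no computational gap: a change can be easy to detect while every efficient method dates it polynomially worse than the minimax rate. As a consequence, we identify the statistical and computational thresholds for oracle inference. Our procedures use one observed sequence and return confidence intervals with finite-sample coverage.

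## 1 Introduction

A multilayer network records several kinds of relation on one set of nodes, such as trade in different products between the same countries. When such a network is followed over time, an abrupt change raises two questions: whether it happened, and when. Attributing the change to an event requires a precise answer to the second.

For a univariate mean, the two questions need essentially the same signal. Once a jump of size $\kappa$ is detectable, it can be dated with error of order $\kappa^{-2}$ (Verzelen et al., 2023). We call this the oracle rate. For single-layer networks, Wang, Yu and Rinaldo (2021) attain it up to logarithms, but under a stronger condition than they need for detection; see also Yu (2020). Their localization lower bound treats the direction of the jump as known. Wang and Shao (2020) obtain slower, dimension-dependent rates for unstructured means, and Fan et al. (2025) study minimax testing for network changes.

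Wang et al. (2025) introduced the offline problem for dynamic multilayer random dot product graphs (D-MRDPGs). Consider $n$ nodes, $L$ layers, latent dimension $d$, layer rank $m$, spacing $\Delta$ and horizon $T$. They obtain the oracle rate and limiting distributions from four independent sequences, under spectral gap assumptions and the condition
$$\kappa^2\Delta\gtrsim \log^2(T)\,\big(n\sqrt L+nd+Lm+d^2m\big).\tag{1}$$
The last three terms count the parameters of a jump. The first is the conjectured computational threshold for finding a rank-one tensor in noise (Richard and Montanari, 2014; Zhang and Xia, 2018; Lei, Zhang and Zhu, 2024).

In this paper, we ask which parts of (1) are statistical, which are computational, and what accuracy remains possible when it fails.

### 1.1 List of contributions

First, we find the signal-to-noise ratio that a polynomial-time method needs for each target accuracy (Theorems 1 and 3). The lower bound is a reduction from rank-one tensor PCA and covers all polynomial-time algorithms. It exhibits a statistical–computational gap for localization in regimes where detection has none. Gaps between detection and recovery are known for planted subgraphs (Schramm and Wein, 2022; Bresler and Jiang, 2023). We know of no earlier one for the date of a change.

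Second, we find the corresponding ratio without computational constraints (Theorems 1 and 2). This result is unconditional. It needs no spectral gap, no incoherence and no growth condition on the dimensions.

Lastly, we show that the threshold for oracle inference is $nd+Lm+d^2m$, and that polynomial time adds $n\sqrt L\,(d\wedge m)+nd\sqrt m$ to it (Theorem 4).

### 1.2 Notation and organization

The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\|\cdot\|_{\mathrm F}$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms. For a tensor $\mathbf M$, $\mathcal M_j(\mathbf M)$ is its mode-$j$ matricization and $\times_j$ is the mode-$j$ product. The Tucker ranks are the ranks of the three matricizations. A *Haar matrix* is a uniformly random matrix with orthonormal columns.

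Section 2 gives the model, the algorithm and its guarantees. Section 3 gives the lower bounds, Section 4 treats limiting distributions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Change point localization

### 2.1 Problem formulation

We use the model of Jones and Rubin-Delanchy (2020), in the dynamic form of Wang et al. (2025).

**Definition 1 (D-MRDPGs).** Let $X_1,\dots,X_n\in\mathbb R^d$, and let $W_{(l)}(t)$ be symmetric $d\times d$ matrices such that $\mathbf P_{i,j,l}(t)=X_i^\top W_{(l)}(t)X_j\in[0,1]$. We observe $\mathbf A(1),\dots,\mathbf A(T)\in\{0,1\}^{n\times n\times L}$, symmetric in the first two indices. The entries $\mathbf A_{i,j,l}(t)$ with $i\le j$ are mutually independent with means $\mathbf P_{i,j,l}(t)$.

**Model 1.** The class $\mathcal P(\kappa,\Delta)$ consists of the D-MRDPGs with the following properties.

1. There are $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$, with $\eta_k-\eta_{k-1}\ge\Delta$, such that $\mathbf P(t+1)\ne\mathbf P(t)$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.
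2. Each jump $\boldsymbol\Theta_k=\mathbf P(\eta_k+1)-\mathbf P(\eta_k)$ satisfies $\kappa_k=\|\boldsymbol\Theta_k\|_{\mathrm F}\ge\kappa$ and $\operatorname{rank}\mathcal M_3(\boldsymbol\Theta_k)\le m$.

Every jump thus has Tucker ranks at most $(d,d,m)$. Throughout, $3\le d\le n$, $1\le m\le L\wedge d^2$, and $\Delta$ is an integer with $11\le\Delta\le T/3$. The choice $m=L\wedge d^2$ leaves the layers unrestricted.

For an integer $1\le\epsilon\le\Delta/2$, an estimator has *accuracy* $\epsilon$ if, for every law in $\mathcal P(\kappa,\Delta)$,
$$\mathbb P\big\{\widehat K=K\text{ and }|\widehat\eta_k-\eta_k|<\epsilon\text{ for all }k\big\}\ge 2/3 .$$
We call $q=\Delta/\epsilon$ the *resolution*. Bounded $q$ corresponds to detection, $q\asymp\kappa^2\Delta$ to the oracle rate, and $q=\Delta$ to exact recovery.

### 2.2 Change point localization algorithm

As in Wang and Samworth (2018) and Wang, Yu and Rinaldo (2021), we estimate a direction and then solve a univariate problem. The issue is how much of the low-rank structure to learn first.

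**Definition 2 (Routes).** Start from $E_1\otimes E_2\otimes E_3=\mathbb R^n\otimes\mathbb R^n\otimes\mathbb R^L$. Four moves shrink this space:

- $\mathsf R$ replaces $E_1$ by a $d$-dimensional subspace;
- $\mathsf C$ replaces $E_2$ by a $d$-dimensional subspace;
- $\mathsf L$ replaces $E_3$ by an $m$-dimensional subspace;
- $\mathsf P$ replaces $E_1\otimes E_2$ by an $m$-dimensional subspace of it.

A *step* is one move, or a bracketed group of moves made jointly. A *route* is a sequence of steps. The seven *spectral routes* are
$$\emptyset,\quad(\mathsf L),\quad(\mathsf P),\quad(\mathsf L,\mathsf R,\mathsf C),\quad(\mathsf R,\mathsf C),\quad(\mathsf R,\mathsf C,\mathsf L),\quad(\mathsf R,\mathsf C,\mathsf P),$$
and the three *exhaustive routes* are $[\mathsf{RC}]$, $[\mathsf{RCL}]$ and $[\mathsf{RCP}]$.

A route is run on tensors $\mathbf Y_3,\dots,\mathbf Y_9$. Among the subspaces that step $i$ can produce, it selects one whose orthogonal projection $\Pi$ maximizes $\langle\mathbf Y_{2i+1},\Pi\mathbf Y_{2i+2}\rangle$. With $\Pi$ the final projection, the route returns $\mathbf V=\Pi\mathbf Y_9/\|\Pi\mathbf Y_9\|_{\mathrm F}$, where $0/0=0$.

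For a single move, the criterion is $\operatorname{tr}(U^\top MM'^\top U)$. Here $U$ is an orthonormal basis of the new factor, and $M,M'$ are matricizations of the two tensors restricted to the current space. The maximizer consists of top eigenvectors of $MM'^\top+M'M^\top$. Spectral routes therefore run in polynomial time.

> **Algorithm 1.**
>
> **Input:** $\{\mathbf A(t)\}_{t\le T}$, $\Delta$, $d$, $m$, a level $\alpha\in(0,1/2)$ and a set of routes.
>
> **Initialise:** $w=\lfloor\Delta/11\rfloor$, $I_b=(bw,(b+1)w]$, $x=\log\{80T/(w\alpha)\}$ and $\tau=\sqrt{2x}$.
>
> **Stage I.** For each integer $9\le b\le T/w-10$:
> 1. For $j=1,\dots,9$, set $\mathbf Y_j=w^{-1/2}\big\{\sum_{t\in I_{b+j}}\mathbf A(t)-\sum_{t\in I_{b-j}}\mathbf A(t)\big\}$.
> 2. Run each route. Let $\mathbf V_b$ be the output that maximizes $\langle\mathbf V,\mathbf Y_2\rangle$, and let $z_b$ be the maximum.
> 3. Flag $b$ if $\langle\mathbf V_b,\mathbf Y_1\rangle>2\tau$ and $z_b\ge3\tau$.
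>
> **Stage II.** For each flagged $b$ such that $b-1$ and $b-2$ are not flagged:
> 1. Let $\bar y_b$ be the average of $\langle\mathbf V_b,\mathbf A(t)\rangle$ over $I_{b-2}\cup I_{b+2}$.
> 2. Let $\widehat\eta$ maximize $\sum_{u=(b-1)w+1}^{t}\{\bar y_b-\langle\mathbf V_b,\mathbf A(u)\rangle\}$ over $t\in J_b=I_{b-1}\cup I_b\cup I_{b+1}$.
>
> **Output:** each $\widehat\eta$, with the open interval around it of radius $36xw/z_b^2$.

### 2.3 Theoretical guarantees

Let $\psi(u,p)=u+\sqrt{pu}$, $\ell_-=L\wedge d^2$ and $\ell_+=L\vee d^2$. Define
$$S_{\rm stat}(q)=\min_{(s,p)}\psi(s+q,\,p),\tag{2}$$
where the minimum is over the four pairs
$$(0,\ n^2L),\qquad(nd,\ d^2L),\qquad(Lm,\ n^2m),\qquad(nd+m\ell_-,\ m\ell_+).\tag{3}$$
Each pair describes a search over $s$ parameters that leaves a subspace of dimension $p$. Also define
$$S_{\rm comp}(q)=S_{\rm stat}(q)+n\sqrt L\,\big(\sqrt q\wedge d\wedge m\big)+n\sqrt m\,\big(\sqrt q\wedge d\big).\tag{4}$$

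**Theorem 1.** *Apply Algorithm 1 to a law in $\mathcal P(\kappa,\Delta)$.*

*(i) With probability at least $1-\alpha$, the reported intervals contain distinct true change points. This holds for every $\kappa>0$.*

*(ii) Let $q\ge1$. Suppose that all ten routes are used and $\kappa^2\Delta\ge CxS_{\rm stat}(q)$, or that the spectral routes are used and $\kappa^2\Delta\ge CxS_{\rm comp}(q)$. Then, with probability at least $1-2\alpha$, $\widehat K=K$ and, for every $k$, the $k$th interval contains $\eta_k$ and has radius at most $\Delta/q$.*

For fixed $\alpha$, the factor $x$ is of order $\log(T/\Delta)$. It is a constant when $\Delta\asymp T$, the setting of Wang et al. (2025).

## 3 Lower bounds

### 3.1 The statistical limit

**Theorem 2.** *Let $q=\Delta/\epsilon$. If $\kappa^2\Delta\le cS_{\rm stat}(q)$, then no estimator has accuracy $\epsilon$, even if it is known that $K=1$.*

When $\Delta\asymp T$, Theorems 1 and 2 match up to absolute constants. Solving for $\epsilon$, the minimax error in the range $1\le\epsilon\le\Delta/2$ has order
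$$\frac1{\kappa^2}\Big(1+\frac{p}{\kappa^2\Delta}\Big).$$
Here $p$ is the smallest dimension among the pairs in (3) with $\psi(s,p)\lesssim\kappa^2\Delta$. The transition points are determined up to constants, and the error can fall by a polynomial factor across one of them.

The main work is a tail bound, valid at every deviation level, for the inner product of two random Tucker tensors (Lemma 8). The conditioned second moment method that uses it follows Banks et al. (2018) and Perry, Wein and Bandeira (2020).

### 3.2 The computational limit

Algorithms may be randomized, are given the model parameters, and may use real arithmetic and Gaussian sampling. A *spike* is a tensor $\boldsymbol\xi=u_1\otimes u_2\otimes u_3/\sqrt{n^2L}$, where $u_1,u_2\in\{\pm1\}^n$ and $u_3\in\{\pm1\}^L$ are independent and uniform.

**Conjecture 1 (Tensor PCA).** Fix $\delta>0$. Let $L=L_n$ be polynomially bounded and let $\lambda^2\le n^{1-\delta}\sqrt L$. Let $\mathbf Z$ be a standard Gaussian $n\times n\times L$ tensor. No polynomial-time test distinguishes $\mathbf Z$ from $\lambda\boldsymbol\xi+\mathbf Z$ with both error probabilities tending to zero.

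This is the usual conjecture, written for rectangular tensors. For $n=N^a$ and $L=N^b$, it follows from the conjecture for tensors of order $2a+b$ and side $N$, by grouping modes and randomizing signs. Evidence comes from low-degree polynomials (Kunisky, Wein and Bandeira, 2019; Lei, Zhang and Zhu, 2024) and from reductions from hypergraph variants of planted clique (Zhang and Xia, 2018; Brennan and Bresler, 2020).

**Theorem 3.** *Assume Conjecture 1 and fix $\delta>0$. Let $n\to\infty$ with $L$ and $T$ polynomially bounded, and let $q=\Delta/\epsilon$. If*
$$\kappa^2\Delta\le n^{-\delta}S_{\rm comp}(q),$$
*then no polynomial-time estimator has accuracy $\epsilon$ for all large $n$, even if it is known that $K=1$.*

The conjecture concerns detection at rank one. Theorem 3 also applies far above the detection threshold, so the reduction cannot simply test whether a change is present.

Instead, we hide the unknown spike among $r-1$ simulated spikes and use their sum as the jump. Differentiating a smoothed version of the estimator gives a direction whose inner product with the jump is of order $\sqrt q$ in noise units (Lemma 10). By symmetry, each spike receives $\sqrt q/r$ of this. When $r\le\sqrt q$, that suffices to detect the unknown spike.

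The reduction uses Gaussian cloning (Brennan, Bresler and Huleihel, 2018). Its final step, validating an estimate on an independent copy, is a standard way to pass from recovery to detection; see Ding et al. (2025).

**Example.** Take $L=n$, $d=m\asymp\sqrt n$, $\kappa\le1$ and $\Delta\asymp T$. Then
$$S_{\rm stat}(q)\asymp q+n^{3/2},\qquad S_{\rm comp}(q)\asymp q+n^{3/2}\sqrt{q\wedge n}.$$
These agree for bounded $q$, so detection has no computational gap. The optimal errors are as follows. The last column assumes Conjecture 1 and ignores factors $n^{o(1)}$.

| Signal | Any estimator | Polynomial time |
|---|---|---|
| $\kappa^2\Delta\ll n^{3/2}$ | $\Delta$ | $\Delta$ |
| $n^{3/2}\ll\kappa^2\Delta\ll n^2$ | $\kappa^{-2}$ | $n^3/(\kappa^4\Delta)$ |
| $\kappa^2\Delta\gg n^2$ | $\kappa^{-2}$ | $\kappa^{-2}$ |

In the middle row, efficient estimators are consistent but lose a factor between $n$ and $n^{3/2}$. The optimal polynomial-time rate there is attained by the empty route, which ignores the low-rank structure.

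## 4 Limiting distributions

Define
$$D_{\rm stat}=nd+Lm+d^2m,\qquad D_{\rm comp}=D_{\rm stat}+n\sqrt L\,(d\wedge m)+nd\sqrt m,$$
and let $\boldsymbol\Psi_k=\boldsymbol\Theta_k/\kappa_k$.

**Theorem 4.** *Let $T\to\infty$.*

*(i) Run Algorithm 1 with all routes and set $D=D_{\rm stat}$, or with the spectral routes and set $D=D_{\rm comp}$. Suppose $\alpha\to0$ and $xD/(\kappa^2\Delta)\to0$. Suppose also that $\kappa_k\to0$, and that the variances of $\langle\boldsymbol\Psi_k,\mathbf A(\eta_k)\rangle$ and $\langle\boldsymbol\Psi_k,\mathbf A(\eta_k+1)\rangle$ tend to $\sigma_-^2>0$ and $\sigma_+^2>0$. Then*
$$\kappa_k^2(\widehat\eta_k-\eta_k)\xrightarrow{\ \mathcal D\ }\operatorname*{argmin}_{v\in\mathbb R}\big\{|v|+2\sigma_{\operatorname{sign}(v)}\mathbb B(v)\big\},$$
*where $\mathbb B$ is a two-sided standard Brownian motion.*

*(ii) Suppose $\kappa\le1$ and $\kappa^2\Delta\to\infty$, and fix $M\ge1$. If $\kappa^2\Delta=o(D_{\rm stat})$, then eventually no estimator has accuracy $\lceil M/\kappa^2\rceil$. Under Conjecture 1, if $L,T$ are polynomial in $n$ and $\kappa^2\Delta\le n^{-\delta}D_{\rm comp}$ for a fixed $\delta>0$, then no polynomial-time estimator has this accuracy for all large $n$.*

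The limit in (i) is that of Wang et al. (2025). When $\Delta\asymp T$, the level $\alpha$ may tend to zero arbitrarily slowly, so the signal condition in (i) reduces to $\kappa^2\Delta/D\to\infty$.

Thus the term $n\sqrt L$ and the logarithms in (1) are statistically unnecessary. For growing ranks, however, (1) alone does not suffice in polynomial time, as the example shows.

This does not contradict Wang et al. (2025), who also impose their Assumption 1. Its part (i), together with its part (ii) at $(s,t,e)=(\eta_k-1,\eta_k,\eta_k+1)$, forces $\kappa_k\gtrsim n$. In particular, that assumption as stated excludes vanishing jumps, which Theorem 4 covers.

## 5 Conclusion

We have found the signal needed to date a change in a D-MRDPG to any given accuracy, both without constraints and in polynomial time. Dating can be computationally hard where detection is not.

Several limitations remain. The computational lower bound is conditional and is sharp only in the exponent. The algorithm takes $\Delta$, $d$ and $m$ as inputs, and its constants have not been tuned or tested numerically. Lastly, the rates are worst-case over Model 1, and sparse networks may allow better ones.

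# Appendix

Appendices A to D prove Theorems 1 to 4. Auxiliary results follow the proof that uses them.

## A Proof of Theorem 1

### A.1 Main argument

Call $\mathbf Z$ *standard sub-Gaussian* if $\mathbb Ee^{\langle\mathbf V,\mathbf Z\rangle}\le e^{\|\mathbf V\|_{\mathrm F}^2/2}$ for all $\mathbf V$.

**Step 1. Noise and blocks.** Let $\mathbf E(t)=\mathbf A(t)-\mathbf P(t)$. Each independent entry occurs at most twice in $\mathbf E(t)$, so Hoeffding's lemma gives
$$\mathbb Ee^{\langle\mathbf V,\mathbf E(t)\rangle}\le e^{\|\mathbf V\|_{\mathrm F}^2/4}.\tag{5}$$
Hence, for fixed $b$, the tensors $\mathbf Y_j-\mathbb E\mathbf Y_j$ are independent and standard sub-Gaussian.

Say that $b$ is *near* $\eta_k$ if $(b-1)w<\eta_k<(b+2)w$. At most three consecutive indices are near one change point, and indices near different change points differ by more than 8.

If $b$ is near $\eta_k$, then $I_{b-9},\dots,I_{b+9}$ lie in $(\eta_k-\Delta,\eta_k+\Delta)$. So $b$ is examined by the algorithm, and $\mathbb E\mathbf Y_j=\sqrt w\,\boldsymbol\Theta_k$ for $j\ge2$. For $b=\lfloor\eta_k/w\rfloor$, this also holds for $j=1$. If $b$ is near no change point, then $\mathbb E\mathbf Y_1=0$.

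**Step 2. A good event.** Fix $b$ and a route. Its output $\mathbf V$ is independent of the data in $I_{b-2},\dots,I_{b+2}$. By (5), except with probability $6e^{-x}$,
$$|\langle\mathbf V,\mathbf Y_j-\mathbb E\mathbf Y_j\rangle|\le\tau\quad(j=1,2),\qquad\Big|\frac1{2w}\sum_{t\in I_{b-2}\cup I_{b+2}}\langle\mathbf V,\mathbf E(t)\rangle\Big|\le\frac{\tau}{2\sqrt w}.\tag{6}$$

Suppose $b$ is near $\eta_k$ and $\rho=\langle\mathbf V,\boldsymbol\Theta_k\rangle>0$. Let $N_u$ be either $-\sum_{t=\eta_k+1}^{\eta_k+u}\langle\mathbf V,\mathbf E(t)\rangle$ or $\sum_{t=\eta_k-u+1}^{\eta_k}\langle\mathbf V,\mathbf E(t)\rangle$, with times restricted to $J_b$. Given $\mathbf V$, the process $\exp(\rho N_u/2-u\rho^2/16)$ is a supermartingale. Ville's inequality gives
$$\mathbb P\{N_u\ge u\rho/4\text{ for some }u\ge h\mid\mathbf V\}\le e^{-h\rho^2/16}.\tag{7}$$

Let $\mathcal A$ be the event that, for every $b$ and every route, (6) holds and neither event in (7) occurs with $h=16x/\rho^2$. Then $\mathbb P(\mathcal A^c)\le8e^{-x}\cdot10\cdot T/w=\alpha$.

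**Step 3. Coverage.** On $\mathcal A$, every flagged $b$ is near some $\eta_k$, and Stage II keeps at most one index for each $k$. For this index, $\rho=\langle\mathbf V_b,\boldsymbol\Theta_k\rangle$ satisfies
$$\rho\sqrt w\ge z_b-\tau\ge2z_b/3\ge2\tau .$$
By (6), $\bar y_b$ is within $\rho/4$ of the midpoint of the two projected means. If $|\widehat\eta-\eta_k|=u\ge1$, comparing the objective at $\widehat\eta$ and $\eta_k$ gives $N_u\ge u\rho/4$. Hence $u<16x/\rho^2\le36xw/z_b^2$, which proves (i).

**Step 4. Length.** Let $b$ be near $\eta_k$, and put $\boldsymbol\theta=\sqrt w\,\boldsymbol\Theta_k$, so that $\|\boldsymbol\theta\|_{\mathrm F}^2\ge\kappa^2\Delta/22$. If the constant in (ii) is large, Lemmas 6 and 7 give a route with $\langle\mathbf V,\boldsymbol\theta\rangle\ge8\sqrt{xq}$, except with probability $5e^{-x}$. These probabilities sum to at most $\alpha$ over all $b$.

Outside these events and on $\mathcal A$, we have $z_b\ge6\sqrt{xq}>4\tau$, so the radius is at most $w/q$. For $b=\lfloor\eta_k/w\rfloor$, we also have $\langle\mathbf V_b,\mathbf Y_1\rangle\ge z_b-2\tau>2\tau$. This index is flagged, so every change point is reported. ∎

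### A.2 Additional results

A step has *type* $(s,p)$ if its candidate projections have rank $p$ and are parametrized by matrices with orthonormal columns having $s$ entries in total. For example, $[\mathsf{RCP}]$ uses the basis $(U_1\otimes U_2)\Gamma$ and has type $(2nd+d^2m,\,Lm)$.

Each parametrization involves at most three matrices and is $C$-Lipschitz in operator norm. By a volume bound, the candidates have an $\varepsilon$-net of size $(C/\varepsilon)^s$ in that norm, for every $\varepsilon\le1$.

**Lemma 5.** *Let $\mathbf Y=\boldsymbol\theta+\mathbf Z$ and $\mathbf Y'=\boldsymbol\theta+\mathbf Z'$, with $\mathbf Z,\mathbf Z'$ independent and standard sub-Gaussian. For a step of type $(s,p)$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_\Pi\big|\langle\mathbf Y,\Pi\mathbf Y'\rangle-\|\Pi\boldsymbol\theta\|_{\mathrm F}^2\big|\le C\big\{\psi(s+x,p)+\|\boldsymbol\theta\|_{\mathrm F}\sqrt{s+x}\big\}.$$

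*Proof.* Fix a symmetric operator $M$ of rank at most $2p$, and let $u\ge1$. A net of the unit sphere of its range gives $\|M\mathbf Z'\|_{\mathrm F}\le C\|M\|\sqrt{p+u}$ with probability at least $1-e^{-u}$. Conditioning on $\mathbf Z'$ for the first term below, we obtain, with probability at least $1-5e^{-u}$,
$$|\langle\mathbf Z,M\mathbf Z'\rangle+\langle M\boldsymbol\theta,\mathbf Z+\mathbf Z'\rangle|\le C\|M\|\big\{\psi(u,p)+\|\boldsymbol\theta\|_{\mathrm F}\sqrt u\big\}.$$

Let $\Pi_j$ be a point nearest to $\Pi$ in the $2^{-j}$-net, and let $\Pi_{-1}=0$. Then $\Pi=\sum_{j\ge0}(\Pi_j-\Pi_{j-1})$. The $j$th increment has rank at most $2p$, norm at most $3\cdot2^{-j}$, and at most $e^{Cs(j+1)}$ possible values. Apply the last display to all of them with $u=C'(j+1)(s+x)$, and sum over $j$. ∎

For a route with steps of types $(s_i,p_i)$ and final dimension $p$, define
$$\operatorname{cost}(q)=\sum_i\psi(s_i,p_i)+\psi(q,p).$$

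**Lemma 6.** *Let $\mathbf Y_3,\dots,\mathbf Y_9$ be independent, with standard sub-Gaussian noise and common mean $\boldsymbol\theta$ of Tucker ranks at most $(d,d,m)$. Let $\nu=\|\boldsymbol\theta\|_{\mathrm F}^2$ and $q,x\ge1$, and suppose $\beta=x\operatorname{cost}(q)/\nu\le c$. With probability at least $1-5e^{-x}$, the output of the route satisfies*
$$\langle\mathbf V,\boldsymbol\theta\rangle\ge\frac{(1-C\sqrt\beta)\,\nu}{\sqrt\nu+C\sqrt{p+x}}\ge c\sqrt{xq/\beta}.$$

*Proof.* The moves $\mathsf R,\mathsf C,\mathsf L$ do not increase the Tucker ranks of the projected signal, and no move follows $\mathsf P$. So each step has a candidate that preserves the current projected signal.

Apply Lemma 5 conditionally on the earlier steps, and use $s_i+x\le2xs_i$. Each step then lowers $\|\Pi\boldsymbol\theta\|_{\mathrm F}^2$ by at most $C\sqrt\beta\,\nu$. There are at most three steps.

For the final projection, except with probability $2e^{-x}$,
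$$\langle\Pi\mathbf Y_9,\boldsymbol\theta\rangle\ge\|\Pi\boldsymbol\theta\|_{\mathrm F}^2-\sqrt{2x\nu},\qquad\|\Pi\mathbf Y_9\|_{\mathrm F}\le\sqrt\nu+C\sqrt{p+x}.$$
Both inequalities follow, because $xq\le\beta\nu$ and $x\sqrt{pq}\le\beta\nu$. ∎

**Lemma 7.** *The smallest cost among all routes is at most $CS_{\rm stat}(q)$. The smallest cost among spectral routes is at most $CS_{\rm comp}(q)$.*

*Proof.* Up to constants, the first three pairs in (3) are realized by $\emptyset$, $[\mathsf{RC}]$ and $(\mathsf L)$. The fourth is realized by $[\mathsf{RCL}]$ if $L\le d^2$, and by $[\mathsf{RCP}]$ otherwise.

Up to constants, the spectral routes cost at most the following.

| Route | Cost |
|---|---|
| $\emptyset$ | $q+n\sqrt{Lq}$ |
| $(\mathsf L)$ | $q+Lm+mn\sqrt L+n\sqrt{mq}$ |
| $(\mathsf P)$ | $q+n^2m+mn\sqrt L+\sqrt{Lmq}$ |
| $(\mathsf L,\mathsf R,\mathsf C)$ | $q+Lm+mn\sqrt L+dn\sqrt m+d\sqrt{mq}$ |
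| $(\mathsf R,\mathsf C)$ | $dn\sqrt L+\psi(q,d^2L)$ |
| better of $(\mathsf R,\mathsf C,\mathsf L)$ and $(\mathsf R,\mathsf C,\mathsf P)$ | $dn\sqrt L+\psi(q+m\ell_-,m\ell_+)$ |

Every pair in (3) has $p\ge d^2m$ and $s\vee p\ge Lm$. Hence $S_{\rm stat}(q)\gtrsim q+d\sqrt{mq}+\sqrt{Lmq}$. We distinguish cases according to the smallest of $\sqrt q$, $m$ and $d$.

- If $\sqrt q$ is smallest, use $\emptyset$.
- If $m$ is smallest and $L\le n^2$, then $Lm\le mn\sqrt L$. Use $(\mathsf L)$ when $\sqrt q\le d$, and $(\mathsf L,\mathsf R,\mathsf C)$ otherwise.
- If $m$ is smallest and $L>n^2$, then $n^2m\le mn\sqrt L$. Use $(\mathsf P)$.
- If $d$ is smallest, then $dn\sqrt L\le S_{\rm comp}(q)$. Use the better of the last two rows.

For the last case we need $\min\{\psi(q,d^2L),\psi(q+m\ell_-,m\ell_+)\}\le2\psi(s+q,p)$ for each pair. This follows from monotonicity, except for the third pair when $L>d^2$. There, $\psi(q+md^2,mL)\le2(q+Lm)$. ∎

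## B Proof of Theorem 2

### B.1 Main argument

**Step 1. Embedding.** Let $n'=\lfloor n/2\rfloor$, $d'=\lfloor(d-1)/2\rfloor$ and $m'=m\wedge d'^2$. These are comparable to $n,d,m$, so using them changes $S_{\rm stat}$ by at most a constant factor.

Let $\boldsymbol\theta\in\mathbb R^{n'\times n'\times L}$ have Tucker ranks at most $(d',d',m)$ and $\|\boldsymbol\theta\|_\infty\le1/2$. Define $\mathbf P_{\boldsymbol\theta}$ to be $1/2+\boldsymbol\theta_{i,j,l}$ at positions $(i,n'+j,l)$ and $(n'+j,i,l)$, and $1/2$ elsewhere.

The columns of all its layers lie in one space of dimension at most $2d'+1\le d$, which contains the all-one vector. A single change from $\mathbf P_0$ to $\mathbf P_{\boldsymbol\theta}$ is therefore a D-MRDPG. Its jump has size $\sqrt2\|\boldsymbol\theta\|_{\mathrm F}$ and layer rank at most $m$.

**Step 2. Prior.** Take $\boldsymbol\theta=\kappa\boldsymbol\Psi/\sqrt2$, with $\boldsymbol\Psi$ from Lemma 8 for $(n',L,d',m')$. Write $c_0$ for the constant in Theorem 2. Since $q\le\Delta$, the first pair in (3) gives $\kappa^2\le2c_0n\sqrt L$. Hence $\|\boldsymbol\theta\|_\infty\le C\sqrt{c_0}\le1/2$ for small $c_0$.

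Let $\mathbb Q$ be the law of one snapshot under $\mathbf P_0$. Let $\mathbb M_N$ be the law of $N$ snapshots under $\mathbf P_{\boldsymbol\theta}$, with one shared random $\boldsymbol\theta$. Put $F(N)=\mathrm{KL}(\mathbb M_N\|\mathbb Q^{\otimes N})$.

Let $\boldsymbol\theta'$ be an independent copy. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$F(2\Delta)\le\log\mathbb E\prod_{i,j,l}\big(1+4\boldsymbol\theta_{i,j,l}\boldsymbol\theta'_{i,j,l}\big)^{2\Delta}\le\log\mathbb Ee^{4\kappa^2\Delta\langle\boldsymbol\Psi,\boldsymbol\Psi'\rangle}\le Cc_0q .$$
The last step uses Lemma 8 and $\mathbb EY^a\le(\mathbb EY)^a$ for $0<a\le1$.

**Step 3. Two dates.** Let $h=2\epsilon\le\Delta$. By the chain rule,
$$\mathrm{KL}\big(\mathbb M_{N+h}\,\|\,\mathbb Q^{\otimes h}\otimes\mathbb M_N\big)=F(N+h)-F(N).$$
Sum this over $N=\Delta+jh$ for $0\le j<\lfloor\Delta/h\rfloor$. There are at least $q/4$ terms, and their sum is at most $F(2\Delta)$. For small $c_0$, one term is at most $1/50$.

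For this $N$, consider a single change at $T-N-h$ or at $T-N$. Both respect the spacing, since $T\ge3\Delta$. By Pinsker's inequality, the two mixtures are within $1/10$ in total variation. The two success events are disjoint, so one has probability at most $0.55$ under its mixture. ∎

### B.2 Additional results

**Lemma 8.** *Let $1\le d\le n$ and $1\le m\le L\wedge d^2$. There is a random $n\times n\times L$ tensor $\boldsymbol\Psi$ with Tucker ranks at most $(d,d,m)$, $\|\boldsymbol\Psi\|_{\mathrm F}=1$ and $\|\boldsymbol\Psi\|_\infty\le C(n^2L)^{-1/4}$, such that two independent copies satisfy*
$$\log\mathbb E\exp\big\{cS_{\rm stat}(q)\,|\langle\boldsymbol\Psi,\boldsymbol\Psi'\rangle|\big\}\le Cq\qquad\text{for all }q\ge1 .$$

*Proof.* **Step 1. Construction.** Take independent Haar matrices $U_1,U_2\in\mathbb R^{n\times d}$, $U_3\in\mathbb R^{L\times m}$ and $\Gamma\in\mathbb R^{d^2\times m}$. Define $\mathbf H\in\mathbb R^{d\times d\times L}$ by $\mathcal M_3(\mathbf H)=m^{-1/2}U_3\Gamma^\top$, and put $\boldsymbol\Psi=\mathbf H\times_1U_1\times_2U_2$.

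Let $\Gamma_j$ be the $j$th column of $\Gamma$, viewed as a $d\times d$ matrix. It is uniform on the unit sphere, so $\mathbb E\|\Gamma_j\|^2\le C/d$. We have $\mathcal M_1(\mathbf H)\mathcal M_1(\mathbf H)^\top=m^{-1}\sum_j\Gamma_j\Gamma_j^\top$, and similarly in mode 2. By Markov's inequality and Lemma 9(a), the event
$$\mathcal G=\big\{\|\mathcal M_1(\mathbf H)\|\vee\|\mathcal M_2(\mathbf H)\|\le C/\sqrt d,\ \ \|\boldsymbol\Psi\|_\infty\le C(n^2L)^{-1/4}\big\}$$
has probability at least $1/2$. The required law is that of $\boldsymbol\Psi$ given $\mathcal G$.

It suffices to show, for unconditioned independent copies and all $u\ge1$, that
$$\mathbb P\big\{|\langle\boldsymbol\Psi,\boldsymbol\Psi'\rangle|>C_1u/S_{\rm stat}(u),\ \mathcal G\cap\mathcal G'\big\}\le Ce^{-u}.\tag{8}$$
Indeed, $S_{\rm stat}$ is increasing. After conditioning, $\zeta=S_{\rm stat}(q)|\langle\boldsymbol\Psi,\boldsymbol\Psi'\rangle|/C_1$ then satisfies $\mathbb P(\zeta>u)\le Ce^{-u}$ for $u\ge q$. Hence $\mathbb Ee^{\zeta/2}\le e^{q/2}+C$.

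**Step 2. Decomposition.** With $B_j=U_j^\top U_j'$, we have
$$\langle\boldsymbol\Psi,\boldsymbol\Psi'\rangle=\langle\mathbf H,\mathbf H'\times_1B_1\times_2B_2\rangle .$$
Let $B_j^\flat$ be $B_j$ with its singular values capped at $7\sqrt{d/n}$, and let $B_j^\sharp=B_j-B_j^\flat$. Both are contractions. By Lemma 9(b), outside probability $2e^{-u}$, we have $\|B_j^\sharp\|_{\mathrm F}\le C\sqrt{u/n}$ for $j=1,2$. On $\mathcal G\cap\mathcal G'$, this gives
$$\|\mathbf H'\times_jB_j^\sharp\|_{\mathrm F}\vee\|\mathbf H\times_jB_j^{\sharp\top}\|_{\mathrm F}\le C\sqrt{u/(nd)}.\tag{9}$$

The inner product splits into four terms $\langle\mathbf H,\mathbf N\rangle$, each with $\mathbf N$ independent of $\mathbf H$. For one such term, put
$$R=u/|\langle\mathbf H,\mathbf N\rangle|,\qquad f=\|\mathbf N\|_{\mathrm F},\qquad g=\|\mathcal M_3(\mathbf N)\| .$$
We have $f\le1$. Together with Lemma 9(c), this shows that outside probability $Ce^{-u}$,
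$$R\ge u,\qquad R\gtrsim\min\Big\{\frac{\sqrt{ud^2L}}f,\frac{\sqrt{md^2L}}g\Big\},\qquad R\gtrsim\frac{\sqrt{um\ell_+}}f.\tag{10}$$
Write $S_1,\dots,S_4$ for the values of $\psi(s+u,p)$ at the four pairs in (3). It remains to show that $R\gtrsim\min_iS_i$ for each term.

**Step 3. The term with $B_1^\flat$ and $B_2^\flat$.** Here $f\lesssim d/n$ and $g\lesssim d/(n\sqrt m)$. By (10),
$$R\gtrsim u+n\sqrt L\,(\sqrt u\wedge m)+\frac nd\sqrt{um\ell_+}.$$
There are three cases.

- If $u\le m^2$, then $R\gtrsim S_1$.
- If $u>m^2$ and $L\le n^2$, then $Lm\le mn\sqrt L$. Since $\ell_+\ge d^2$, we get $R\gtrsim u+Lm+mn\sqrt L+n\sqrt{mu}\ge S_3$.
- If $u>m^2$ and $L>n^2$, then $\ell_-=d^2$ and $\ell_+=L$. Each of $nd$, $md^2$, $\sqrt{mLnd}$ and $md\sqrt L$ is at most $mn\sqrt L$. Hence $S_4\lesssim u+\sqrt{umL}+mn\sqrt L\lesssim R$.

**Step 4. The other three terms.** We first show that $R\gtrsim nd$. If both factors are $\sharp$, then (9) gives
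$$|\langle\mathbf H,\mathbf N\rangle|=|\langle\mathbf H\times_1B_1^{\sharp\top},\mathbf H'\times_2B_2^\sharp\rangle|\lesssim u/(nd).$$
If exactly one factor is $\sharp$, then $f\lesssim\sqrt{u/(nd)}\sqrt{d/n}=\sqrt u/n$. The last bound in (10) gives $R\gtrsim n\sqrt{m\ell_+}\ge nd$.

For all three terms, (9) and $f\le1$ give $f\lesssim\sqrt{u/(u+nd)}$. Also $g\le m^{-1/2}$. Since $d^2L=\ell_-\ell_+$, (10) now yields
$$R\gtrsim u+nd+\min\Big\{\sqrt{d^2L(u+nd)},\ m\sqrt{\ell_-\ell_+}\Big\}+\sqrt{m\ell_+(u+nd)}.$$
If the first entry is the minimum, then $R\gtrsim S_2$. Otherwise $R\gtrsim S_4$, because $m\ell_-\le m\sqrt{\ell_-\ell_+}$. This proves (8). ∎

**Lemma 9.** *For the unconditioned matrices above and $u\ge1$, the following hold.*

*(a) $\mathbb E\sum_{i,j,l}\boldsymbol\Psi_{i,j,l}^4\le C/(n^2L)$.*

*(b) With probability at least $1-e^{-u}$, $\|B_j^\sharp\|_{\mathrm F}\le C\sqrt{u/n}$.*

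*(c) For fixed $\mathbf N$, with probability at least $1-2e^{-u}$,*
$$|\langle\mathbf H,\mathbf N\rangle|\le C\min\Big\{\sqrt{\frac u{d^2L}}\,\|\mathbf N\|_{\mathrm F}+\frac{u\,\|\mathcal M_3(\mathbf N)\|}{\sqrt{md^2L}},\ \ \sqrt{\frac u{m\ell_+}}\,\|\mathbf N\|_{\mathrm F}\Big\}.$$

*Proof.* We use a standard comparison with Gaussian matrices (see Tropp, 2012). Let $G$ be a standard Gaussian $a\times r$ matrix with $r\le a$. In the polar decomposition $G=U(G^\top G)^{1/2}$, the factors are independent and $U$ is Haar. Also $\mathbb E(G^\top G)^{1/2}=\gamma I$ for a scalar $\gamma$.

Hölder's inequality and $\mathbb E\operatorname{tr}\{(G^\top G)^2\}=ar(a+r+1)$ give $\gamma\ge\sqrt{a/3}$. By Jensen's inequality,
$$\mathbb E\varphi(U)\le\mathbb E\varphi(G/\gamma)\qquad\text{for every convex }\varphi.\tag{11}$$
We also use that a variable exceeds $e$ times its $L^u$ norm with probability at most $e^{-u}$.

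(a) An entry of $\boldsymbol\Psi$ is linear in each of the four Haar matrices. Applying (11) four times replaces it by a Gaussian polynomial of degree four with second moment at most $C/(n^2L)$. By hypercontractivity, its fourth moment is at most $C/(n^2L)^2$.

(b) The quantity $\|B_j^\sharp\|_{\mathrm F}$ is the Frobenius distance from $B_j$ to an operator-norm ball, so it is convex in $U_j$. By (11), its $L^u$ norm is at most $\sqrt{3/n}$ times that of the distance from a standard Gaussian $d\times d$ matrix to the ball of radius $4\sqrt d$. This distance is 1-Lipschitz with median zero. Its $L^u$ norm is therefore at most $C\sqrt u$.

(c) With $N=\mathcal M_3(\mathbf N)$, we have $\langle\mathbf H,\mathbf N\rangle=m^{-1/2}\operatorname{tr}(U_3^\top N\Gamma)$. For the first bound, apply (11) to both matrices. For Gaussian $G_1,G_2$, the $L^u$ norm of $\operatorname{tr}(G_1^\top NG_2)$ is at most $C\sqrt u$ times that of $\|NG_2\|_{\mathrm F}$. The latter is at most $\sqrt m\|N\|_{\mathrm F}+C\sqrt u\|N\|$.

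For the second bound, apply (11) only to the matrix with $\ell_+$ rows, and condition on the other. The result is Gaussian with variance at most $3\|N\|_{\mathrm F}^2/(m\ell_+)$. ∎

## C Proof of Theorem 3

### C.1 Main argument

We use two known facts.

*Cloning.* Given $\mathbf Y\sim N(\boldsymbol\mu,I)$ and numbers with $\sum_ia_i^2\le1$, one can generate independent $N(a_i\boldsymbol\mu,I)$ tensors. It suffices to apply a suitable orthogonal matrix to $\mathbf Y$ and fresh standard Gaussian tensors.

*Reverse hypercontractivity* (Borell, 1982). Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $I/2$. For $f,g\ge0$, we have $\mathbb Ef(Z)g(Z')\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt g)^2$. If $f,g$ take values in $[0,1]$, it follows that
$$\mathbb Ef(Z)g(Z')\ge(\mathbb Ef)^2(\mathbb Eg)^2.\tag{12}$$

Suppose that a polynomial-time estimator has accuracy $\epsilon$ for all large $n$.

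**Step 1. Parameters.** By Theorem 2, $S_{\rm stat}(q)\le Cn^{-\delta}S_{\rm comp}(q)$. So, for large $n$, one of the last two terms in (4) is at least $S_{\rm comp}(q)/3$. Put $(L',r_0)=(L,d\wedge m)$ if the first of them is, and $(L',r_0)=(m,d)$ otherwise. With $n',d'$ as in Appendix B, define
$$r=\lfloor\sqrt q\wedge r_0\wedge d'\rfloor\ge1,\qquad p=n'^2L',\qquad B=\log n,\qquad\lambda^2=B^2\kappa^2\Delta/r .$$
Since $r\asymp\sqrt q\wedge r_0$, the hypothesis gives
$$\kappa^2\Delta\le Cn^{-\delta}r\sqrt p.\tag{13}$$

Let $\boldsymbol\theta=\lambda(\boldsymbol\xi_1+\dots+\boldsymbol\xi_r)$, with independent spikes of shape $n'\times n'\times L'$. Let $\bar{\boldsymbol\theta}=\boldsymbol\theta/(B\sqrt\Delta)$, padded with zero layers. It has three properties.

- Its Tucker ranks are at most $(r,r,r\wedge L')$, hence at most $(d',d',m)$.
- By (13) and $r^2\le q\le\Delta$, we have $\|\bar{\boldsymbol\theta}\|_\infty^2\le\kappa^2r/p\le Cn^{-\delta}$.
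- The variable $\|\sum_i\boldsymbol\xi_i\|_{\mathrm F}^2$ has mean $r$ and variance at most $2r^2/p$. So $\sqrt2\|\bar{\boldsymbol\theta}\|_{\mathrm F}\ge\kappa$ with probability $1-o(1)$.

With probability $1-o(1)$, the jump from $\mathbf P_0$ to $\mathbf P_{\bar{\boldsymbol\theta}}$ is therefore allowed by Model 1.

**Step 2. From the estimator to a Gaussian test.** Let $h=2\epsilon$ and $\gamma=\sqrt{h/\Delta}=\sqrt{2/q}\le1$. Suppose we receive $\mathbf Y=\boldsymbol\theta+\mathbf Z$ and $\mathbf W=\iota\gamma\boldsymbol\theta+\mathbf Z'$. Here the noises are independent and standard Gaussian, and $\iota\in\{0,1\}$ is unknown.

Clone $\mathbf Y$ into $\Delta$ tensors with mean $\boldsymbol\theta/\sqrt\Delta$, and assign them to the last $\Delta$ times. Clone $\mathbf W$ into $h$ tensors with mean $\iota\boldsymbol\theta/\sqrt\Delta$, and assign them to the preceding $h$ times. Replace each entry $y$ by a Bernoulli variable with mean $1/2+y/B$, clipped to $[0,1]$. Place these variables as in Step 1 of Appendix B.1, and fill all other entries with fair coins, respecting symmetry.

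For large $n$, each $y$ has mean at most $B/4$ in absolute value. Clipping then changes its edge probability by at most $e^{-B^2/32}$. Given $\boldsymbol\theta$, the generated sequence is within $Tpe^{-B^2/32}=o(1)$ in total variation of the D-MRDPG that changes from $\mathbf P_0$ to $\mathbf P_{\bar{\boldsymbol\theta}}$ at time $T-\Delta-\iota h$.

Run the estimator. Set $\phi(\mathbf Y,\mathbf W)=1$ if it reports one change point and this is smaller than $T-\Delta-\epsilon$, and set $\phi=0$ otherwise. Then
$$\mathbb E_{\iota=1}\phi-\mathbb E_{\iota=0}\phi\ge1/3-o(1)\ge1/4 .$$

**Step 3. From the test to one spike.** By Lemma 10, two independent observations of $N(\boldsymbol\theta,I)$ give, in polynomial time, a tensor $\widehat{\mathbf v}$ with
$$\mathbb E\|\widehat{\mathbf v}\|_{\mathrm F}^2\le2,\qquad\mathbb E\langle\widehat{\mathbf v},\boldsymbol\theta\rangle\ge\sqrt q/9 .$$
The spikes are exchangeable and enter only through their sum. Hence $\mathbb E\langle\widehat{\mathbf v},\lambda\boldsymbol\xi_1\rangle\ge\sqrt q/(9r)\ge1/9$.

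Let $\mathcal E=\{\langle\widehat{\mathbf v},\lambda\boldsymbol\xi_1\rangle>\|\widehat{\mathbf v}\|_{\mathrm F}/30\}$. By the Cauchy–Schwarz inequality, $1/9\le\sqrt2/30+\lambda\sqrt{2\mathbb P(\mathcal E)}$. Thus
$$\mathbb P(\mathcal E)\ge\pi_0:=1/(500\lambda^2),\tag{14}$$
and $1/\pi_0$ is polynomially bounded.

**Step 4. A test for tensor PCA.** Take an instance of shape $n'\times n'\times L'$ whose mean is $0$ or $B\lambda\boldsymbol\xi$. Clone it into $\mathbf Y^{\rm val},\mathbf Y_1^0,\mathbf Y_2^0$, whose means under the alternative are $B\lambda\boldsymbol\xi/2$, $2\lambda\boldsymbol\xi$ and $2\lambda\boldsymbol\xi$. This is possible for large $n$.

One *trial* proceeds as follows, with fresh randomness. The symbol $\circ$ denotes the entrywise product.

1. For $j=1,2$, set $\mathbf Y_j'=\tfrac12\mathbf Y_j^0+\tfrac{\sqrt3}2\mathbf G_j$, with $\mathbf G_j$ standard Gaussian.
2. Draw spikes $\boldsymbol\xi_2,\dots,\boldsymbol\xi_r$ and a uniform rank-one sign tensor $\boldsymbol\sigma$.
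3. Compute $\widehat{\mathbf v}$ from the two tensors $\boldsymbol\sigma\circ\mathbf Y_j'+\lambda\sum_{i\ge2}\boldsymbol\xi_i$.
4. Return $\mathbf V=\boldsymbol\sigma\circ\widehat{\mathbf v}/\|\widehat{\mathbf v}\|_{\mathrm F}$.

Run $\lceil n^2/\pi_0^2\rceil$ trials, and reject if some trial has $\langle\mathbf V,\mathbf Y^{\rm val}\rangle>B^{3/4}$. This takes polynomial time.

Under the null, $\mathbf Y^{\rm val}$ is standard Gaussian and independent of all trials. The rejection probability is at most $n^{O(1)}e^{-B^{3/2}/2}=o(1)$.

Under the alternative, fix $\boldsymbol\xi$, and call a trial successful if $\langle\mathbf V,\lambda\boldsymbol\xi\rangle>1/30$. The tensor $\boldsymbol\xi_1=\boldsymbol\sigma\circ\boldsymbol\xi$ is a uniform spike. The noises in item 3 are standard Gaussian and independent of it. By (14), a trial succeeds with probability at least $\pi_0$.

Let $Z$ be the noise in $(\mathbf Y_1^0,\mathbf Y_2^0)$, and let $Z'$ be the noise in $(\mathbf Y_1',\mathbf Y_2')$. Their cross-covariance is $I/2$. Let $g(Z')$ be the success probability given $Z'$, and let $\mathcal B=\{\mathbb E[g(Z')\mid Z]<\pi_0^2/n\}$. By (12),
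$$\mathbb P(\mathcal B)\,\pi_0^2/n\ge\mathbb E\,\mathbf 1_{\mathcal B}\,g(Z')\ge\mathbb P(\mathcal B)^2\pi_0^2 .$$
So $\mathbb P(\mathcal B)\le1/n$. The trials are independent given $Z$, so some trial succeeds with probability at least $1-1/n-e^{-n}$.

Given the trials, the statistic of the first successful one is Gaussian with variance one and mean at least $B/60$. The test therefore rejects with probability $1-o(1)$.

Finally, (13) gives $(B\lambda)^2\le CB^4n^{-\delta}n'\sqrt{L'}\le n'^{\,1-\delta/2}\sqrt{L'}$ for large $n$. Taking $n=2n'$ contradicts Conjecture 1. ∎

### C.2 Additional results

The next lemma applies Gaussian integration by parts to an arbitrary test.

**Lemma 10.** *Let $\boldsymbol\theta$ be a bounded random element of $\mathbb R^p$, let $\phi$ be a randomized $\{0,1\}$-valued function, and let $0<\gamma\le1$. Put $F(t)=\mathbb E\phi(\boldsymbol\theta+\mathbf Z,t\boldsymbol\theta+\mathbf Z')$, with independent standard Gaussian noises. Suppose $F(\gamma)-F(0)\ge1/4$. From two observations $\mathbf Y_j=\boldsymbol\theta+\mathbf Z_j$ and $p$ calls to $\phi$, one can compute $\widehat{\mathbf v}$ with*
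$$\mathbb E\|\widehat{\mathbf v}\|_{\mathrm F}^2\le2,\qquad\mathbb E\langle\widehat{\mathbf v},\boldsymbol\theta\rangle\ge1/(2\pi\gamma).$$

*Proof.* Let $\omega$ be uniform on $[0,\arcsin\gamma]$, and let $\mathbf G$ be standard Gaussian. Let $\widehat{\mathbf v}$ be the average of $p$ copies of
$$\mathbf v=\phi(\mathbf Y_1,\ \mathbf Y_2\sin\omega+\mathbf G\cos\omega)\,\mathbf G$$
that are independent given $\mathbf Y_1,\mathbf Y_2$.

For every unit $\mathbf a$, we have $|\mathbb E[\langle\mathbf a,\mathbf v\rangle\mid\mathbf Y_1,\mathbf Y_2]|\le\mathbb E|\langle\mathbf a,\mathbf G\rangle|\le1$. So the conditional mean of $\mathbf v$ has norm at most one. Its total conditional variance is at most $p$. This proves the first claim.

For fixed $\omega$, the second argument of $\phi$ is $\boldsymbol\theta\sin\omega+\mathbf N$, where $\mathbf N=\mathbf Z_2\sin\omega+\mathbf G\cos\omega$ is standard Gaussian. Moreover $\mathbb E[\mathbf G\mid\mathbf N,\boldsymbol\theta,\mathbf Y_1]=\mathbf N\cos\omega$. Differentiating the Gaussian density gives
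$$\frac{\mathrm d}{\mathrm d\omega}F(\sin\omega)=\cos\omega\ \mathbb E[\phi\,\langle\boldsymbol\theta,\mathbf N\rangle]=\mathbb E[\phi\,\langle\boldsymbol\theta,\mathbf G\rangle].$$
Averaging over $\omega$, we obtain $\mathbb E\langle\mathbf v,\boldsymbol\theta\rangle=\{F(\gamma)-F(0)\}/\arcsin\gamma$. The second claim follows from $\arcsin\gamma\le\pi\gamma/2$. ∎

## D Proof of Theorem 4

**Step 1. Consistency of the direction.** The fourth pair in (3) gives $S_{\rm stat}(q)\lesssim q+D_{\rm stat}$, and hence $S_{\rm comp}(q)\lesssim q+D_{\rm comp}$. So Theorem 1(ii) applies with $q=D$, and we may work on the events in its proof.

By Lemma 7, some available route has $\operatorname{cost}(D)\lesssim D$. Its final dimension therefore satisfies $p\lesssim D$. For $b$ near $\eta_k$, Lemma 6 applies with $\beta\to0$ and $(p+x)/\nu\to0$. Thus this route has $\langle\mathbf V,\boldsymbol\Psi_k\rangle\to1$ in probability.

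By (6), selecting among routes loses at most $2\tau/(\kappa_k\sqrt w)=o(1)$ in this inner product. So $\|\mathbf V_b-\boldsymbol\Psi_k\|_{\mathrm F}\to0$ in probability for each of the at most three indices near $\eta_k$. Also, $\bar y_b$ is within $o(\kappa_k)$ of the midpoint of the projected means.

**Step 2. The limit.** Let $O_b(t)$ be the objective in Stage II. For bounded $v\ge0$, uniformly,
$$-2\kappa_k\big\{O_b(\eta_k+\lfloor v/\kappa_k^2\rfloor)-O_b(\eta_k)\big\}=v+2\kappa_k\sum_{t=\eta_k+1}^{\eta_k+\lfloor v/\kappa_k^2\rfloor}\langle\boldsymbol\Psi_k,\mathbf E(t)\rangle+o_p(1),$$
as long as the times lie in $J_b$. To replace $\mathbf V_b$ by $\boldsymbol\Psi_k$, we used Kolmogorov's maximal inequality and the independence of $\mathbf V_b$ from the data in $J_b$. The expansion for $v<0$ is analogous.

The leading terms do not depend on $b$, so the expansion also holds for the index that the algorithm keeps. By (5), the summands have bounded fourth moments. The functional central limit theorem then gives convergence on compact sets to the stated process.

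Let $a$ be the distance from $\eta_k$ to the nearer end of $J_b$. For a flagged $b$, (6) gives $\tau<\langle\mathbf V_b,\mathbb E\mathbf Y_1\rangle\le a\kappa_k/\sqrt w$. Hence $a\kappa_k^2\to\infty$, and the rescaled search range exhausts $\mathbb R$.

Tightness of $\kappa_k^2(\widehat\eta_k-\eta_k)$ follows from (7). The limit process has an almost surely unique minimizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) proves (i).

**Step 3. Necessity.** Every pair in (3) has $s+p\gtrsim D_{\rm stat}$, and $\psi(s+q,p)\ge\sqrt{q(s+p)}$. Thus $S_{\rm stat}(q)\gtrsim\sqrt{qD_{\rm stat}}$.

Let $D'$ be $n\sqrt L(d\wedge m)$ or $nd\sqrt m$. Because $d\le n$, the corresponding term of (4) is at least $\min\{\sqrt{qD'},D'\}$. Hence $S_{\rm comp}(q)\gtrsim\sqrt{qD_{\rm comp}}$ for $q\le D_{\rm comp}$.

Take $\epsilon=\lceil M/\kappa^2\rceil$, so that $\kappa^2\Delta/(2M)\le q\le\kappa^2\Delta$ and eventually $q\ge2$. For $\star\in\{{\rm stat},{\rm comp}\}$, under the respective hypothesis,
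$$\frac{\kappa^2\Delta}{S_\star(q)}\lesssim\sqrt{\frac{M\kappa^2\Delta}{D_\star}} .$$
The right side is $o(1)$ in the statistical case and $O(n^{-\delta/2})$ in the computational case. Theorems 2 and 3 give (ii). ∎
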